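# A saturated feedback line gives neuronal firing a memory of order $\Delta^{5/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impulses travelling in a delayed feedback line carry information from past spikes to future ones. We ask how long this information survives.

We consider a Poisson-driven neuron whose firing intensity $h(t)$ at time $t$ after a spike is bounded. Beyond a possible dead time, $1/h$ is assumed to be a nondecreasing convex function of $e^{-t/\tau}$. Each spike spends time $\Delta$ in a line that holds at most $M$ impulses, and the neuron cannot fire while the line is full. We let $M\to\infty$ with the neuron fixed and with $\Delta/M$ fixed above the mean interspike interval (ISI) of the free neuron.

The stationary ISI stream is a Markov chain of order $M-1$, and any fixed number of successive ISIs become independent in the limit. We prove that the stream nevertheless remembers its past for order $M^{5/2}$ ISIs. The total variation distance of past and future from independence tends to $1$ at much shorter lags and to $0$ at much longer ones. Below this scale, the timing jitter at the $k$-th resonant lag grows as $k^{1/3}$. These are the Kardar–Parisi–Zhang exponents. The proof needs neither exact solvability nor weak noise.

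## 1. Introduction

A reverberating network keeps part of its state in the impulses that travel along its lines. An experiment records firing moments only, so the lines show up as memory in the sequence of interspike intervals (ISIs). Such memory is often described by a Markov order [1].

Kravchuk and Vidybida [2] asked what kind of memory delayed feedback produces. For a binding neuron with a line holding one impulse, they proved that the ISI stream has no finite Markov order. Vidybida [3] extended this to a wide class of neurons. These results show that memory is present. They do not say how long it lasts, or what happens when many impulses are in transit together.

A long delay can be viewed as a spatial dimension [4], and Kardar–Parisi–Zhang (KPZ) scaling [5] has been found in delay equations by physical arguments and simulation [6, 7]. A KPZ system on a ring of size $M$ is expected to relax in time $M^{3/2}$ [8]. Schmid and Sly [9] proved this for the totally asymmetric exclusion process, which is exactly solvable. They record Jara's conjecture that the same order, up to logarithms, holds for general conservative systems with a nonlinear current. Without exact solvability, the fluctuation exponent $1/3$ is known for certain zero-range processes [10] and interacting diffusions [11]. We know of no published proof of the mixing order on a ring for such a family.

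In this paper we consider a neuron whose feedback line holds up to $M$ impulses and blocks the neuron when full. The neuron's recovery after a spike is described by an arbitrary nondecreasing convex function. We prove that, when the line is saturated, the stationary ISI stream forgets its past after order $M^{3/2}$ round trips. This is order $M^{5/2}$ ISIs, or a time of order $\Delta^{5/2}$. The model differs from that of [2], as explained in Section 2.

Several tools come from last-passage percolation:

- the stationary planar system [12];
- Rains's identity, with the proof and the exit-point estimates of Emrah, Janjigian and Seppäläinen [13];
- the use of an unusually heavy path to force optimal paths to meet [14, 15].

Convexity replaces solvability here, as it does in [10, 11]. The inequality that lets us use these tools for the neuron is Lemma 1.

## 2. The object under consideration

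### 2.1. Neuron model

The neuron receives a Poisson stream of intensity $\lambda$. An input impulse arriving at time $t$ after the last spike triggers it with probability $h(t)/\lambda$, independently of everything else. Thus $h\le\lambda$ is the firing intensity. We assume that for some $r\ge0$ and $\tau>0$,

$$h(t)=0\quad(t\le r),\qquad \frac1{h(t)}=g(e^{-t/\tau})\quad(t>r),\tag{1}$$

where $g$ is finite, nondecreasing and convex on $(0,e^{-r/\tau})$. Section 6 checks this condition for standard models.

The function $h$ is nondecreasing, and we denote its limit by $h_\infty$. Put $H(t)=\int_{-\infty}^t h$. Without feedback the ISIs are independent, with density $p=he^{-H}$ and mean $\bar t$.

### 2.2. Feedback line action

Each spike sends an impulse into the line, where it stays for time $\Delta$. The line holds at most $M\ge2$ impulses. While it is full, the neuron continues to recover but cannot fire. The return of an impulse releases it. In [2] the capacity is one, the returning impulse is an excitatory input, and the neuron can fire while the line is occupied.

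We consider the saturated case

$$\Delta=M\delta,\qquad \delta>\bar t,\tag{2}$$

with $h$ and $\delta$ fixed.

Let $T_n$ be the firing moments and $t_n=T_n-T_{n-1}$ the ISIs. The intensity of the $n$-th spike at time $t$ is $h(t-T_{n-1})\mathbf 1\{t>T_{n-M}+\Delta\}$. Hence

$$T_n=\Phi(T_{n-1},\,T_{n-M}+\Delta;\,\xi_n).\tag{3}$$

Here the *noise* variables $\xi_n$ are independent and exponential with mean one, and

$$\Phi(\theta,\theta';\xi)=\theta+x_\xi(\theta'-\theta),\qquad x_\xi(y)=H^{-1}\big(H(y)+\xi\big).$$

The variable $x_\xi(y)$ is distributed as a free ISI conditioned to exceed $y$. We call $M$ successive indices a *window*. The values of $T$ on one window, together with the later noise, determine all later values.

## 3. Statement of the problem

For $0\le a<h_\infty$ put

$$L(a)=\log\int e^{at}p(t)\,dt,\qquad p_a(t)=e^{at-L(a)}p(t).$$

Each $p_a$ is bounded and has an exponentially small tail. We have $L'(0)=\bar t$. Also $L(a)\to\infty$ as $a\uparrow h_\infty$, because $H(t)\le h_\infty t$ for $t\ge0$. By (2) there is a unique $\alpha\in(0,h_\infty)$ with $L'(\alpha)=\delta$. Define

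$$\chi=\frac1{\alpha^2L''(\alpha)},\qquad J_k=\lfloor\chi k\rfloor,\qquad n_k=kM+J_k .$$

We call $n_k$ the $k$-th *resonant lag*. Constants $c,C>0$ depend only on $\lambda$, $h$ and $\delta$, and may change from line to line. All estimates are for sufficiently large $M$.

**Theorem 1.** *Under (1) and (2) there is a unique stationary ISI stream. In it, $M$ successive ISIs have the density*

$$P(t_1,\dots,t_M)=\mathrm{const}\cdot\prod_{i=1}^M p(t_i)\;\mathbf 1\{t_1+\dots+t_M>\Delta\}.\tag{4}$$

*The stream is a Markov chain of order exactly $M-1$. As $M\to\infty$, any fixed number of successive ISIs converge in total variation to independent variables with density $p_\alpha$.*

**Definition.** For the stationary stream, let $\beta_M(n)\in[0,1]$ be the total variation distance between the joint law of $\big((t_i)_{i\le0},(t_i)_{i>n}\big)$ and the product of the laws of these two sequences.

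The function $\beta_M$ is nonincreasing. It measures dependence of every kind between the past and the future beyond lag $n$. Our main result is the following.

**Theorem 2.** *Assume (1) and (2), and let $M\to\infty$ with $h$ and $\delta$ fixed. Then*

$$\beta_M(n)\to1\quad\text{if } n/M^{5/2}\to0,\qquad\qquad \beta_M(n)\to0\quad\text{if } n/M^{5/2}\to\infty .$$

Let $v$ be the stationary mean ISI.

**Theorem 3.** *Under the same assumptions, there are $k_0$ and $\varepsilon>0$ such that, for all large $M$, the stationary stream satisfies*

$$\mathbb E\,|T_{n_k}-T_0-n_kv|\le Ck^{1/3}\qquad(1\le k\le M^{3/2}),$$

$$\mathbb E\,|T_{n_k}-T_0-n_kv|\ge ck^{1/3}\qquad(k_0\le k\le\varepsilon M^{3/2}).$$

For a renewal stream this quantity would be of order $\sqrt{kM}$.

## 4. Proof outline

The function $x_\xi$ is Lipschitz, with derivative

$$\rho_\xi(y)=h(y)/h(x_\xi(y))\in[0,1].$$

So $\Phi$ is nondecreasing in $\theta$ and $\theta'$, and commutes with a common shift of both. For two solutions of (3) with the same noise, the maximum of their difference over the current window cannot increase, and the minimum cannot decrease. We extend $\Phi$ to arguments equal to $-\infty$ by monotone limits.

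We shall use the recursion on two sets of sites: the indices in (3), and a planar lattice. In both cases, values are prescribed at *boundary* sites. Each *interior* site $z$ has two predecessors $z_1,z_2$, and

$$T(z)=\Phi(T(z_1),\,T(z_2)+D;\,\xi_z),$$

where $D=\Delta$ or $D=0$. Put $y_z=T(z_2)+D-T(z_1)$.

Given a finite solution $T$, its *path* from a site is the following random walk. It moves from $z$ to $z_2$ with probability $\rho_{\xi_z}(y_z)$, and to $z_1$ otherwise, until it reaches the boundary. We write $\mathsf P$ for its law with the solution and the noise held fixed.

**Lemma 1.** *(a) The function $\rho_\xi$ is nondecreasing.*

*(b) Let $T'$ obey the recursion, with the same noise as $T$, on a set $A$ of interior sites, and take any values in $[-\infty,\infty)$ elsewhere. Suppose that, with $\mathsf P$-probability at least $\pi$, the path of $T$ from $z$ first leaves $A$ at a site where $T'-T\ge f$. Then*

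$$T'(z)-T(z)\ge f+\tau\log\pi .\tag{5}$$

**Proof.** Let $m=1/h$ on $(r,\infty)$. With $\zeta=e^{-t/\tau}$ we have $m+\tau m'=g(\zeta)-\zeta g'(\zeta)$. This is nondecreasing in $t$, since $g$ is convex.

For $y>r$ write $x=x_\xi(y)>y$ and $\rho=\rho_\xi(y)=m(x)/m(y)$. The function $e^{y/\tau}(1-\rho)/\rho$ is locally Lipschitz, and almost everywhere

$$\frac{d}{dy}\Big[e^{y/\tau}\frac{1-\rho}{\rho}\Big]=\frac{e^{y/\tau}}{\tau\,m(x)}\Big[(m+\tau m')(y)-(m+\tau m')(x)\Big]\le0 .$$

For $y\le r$ we have $\rho=0$. Therefore, for every $y$,

$$\rho_\xi(y+s)\ge\frac{\rho e^{s/\tau}}{1-\rho+\rho e^{s/\tau}}\qquad(s\ge0),$$

and the opposite inequality holds for $s\le0$. This proves (a). Integration gives, for all real $s$,

$$x_\xi(y+s)-x_\xi(y)\ge\tau\log\big(1-\rho+\rho e^{s/\tau}\big).$$

Take $s=(T'-T)(z_2)-(T'-T)(z_1)$. Then $V=e^{(T'-T)/\tau}$ satisfies $V(z)\ge(1-\rho)V(z_1)+\rho V(z_2)$ on $A$. Infinite values are covered by taking limits. Thus $V$ is a nonnegative supermartingale along the path until it leaves $A$, which gives (5). ∎

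For a set $A$ of sites, the *restricted solution* $T^A$ equals $-\infty$ outside $A$, equals $T$ on the boundary sites of $A$, and obeys the recursion on the interior sites of $A$. It depends only on the data in $A$. By monotonicity and (5),

$$T(z)+\tau\log\mathsf P(\text{the path from $z$ stays in }A)\;\le\;T^A(z)\;\le\;T(z).\tag{6}$$

The proof has four steps.

- *Step 1.* Find the stationary law and its mean (Section 5.1).
- *Step 2.* Unroll the sequence of spikes into a plane, with one row for each round trip, and estimate the planar system (Sections 5.2 and 5.3).
- *Step 3.* Transfer the estimates to the neuron by (6). This proves Theorem 3 and the first half of Theorem 2 (Section 5.4).
- *Step 4.* Show that two spike trains with common noise come within $O(\log M)$ of each other, up to a shift. Then couple them exactly (Sections 5.5 and 5.6).

## 5. Main calculations

### 5.1. Stationary density of ISIs

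Under (4), the conditional law of $t_M$ given the other variables is $p$ conditioned to exceed $\Delta-t_1-\dots-t_{M-1}$. This is the transition law in (3). By symmetry, the first $M-1$ and the last $M-1$ variables in (4) have the same law. So (4) is stationary.

From any state, the transition density is at least $p(t)$ for $t>\Delta$. Applied $M-1$ times, this gives Doeblin's condition, and uniqueness follows.

Given $t_2,\dots,t_{M-1}$ with sum $\Sigma$, the pair $(t_1,t_M)$ has positive density exactly on

$$\{t_1>r,\ t_M>r,\ t_1+t_M>\Delta-\Sigma\}.$$

This is not a product set when $\Sigma<\Delta-2r$, which has positive probability because $\Delta>Mr$. Hence the Markov order is exactly $M-1$.

Put $Y_n=T_n-nv$. Let the *roughness* $R_n$ be the maximum minus the minimum of $Y$ on the window $(n-M,n]$.

**Lemma 2.** *In the stationary stream:*

*(a) the joint density of $j\le3M/4$ successive ISIs is at most $C\prod_i p_\alpha(t_i)$;*

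*(b) $v=\delta+1/(\alpha M)+O(M^{-2})$;*

*(c) $\mathbb ER_n\le C\sqrt M$, and $\mathbb P(R_n>s\sqrt M)\le Ce^{-cs^2}$ for $0\le s\le\sqrt M$.*

**Proof.** Let $f_j$ be the $j$-fold convolution of $p_\alpha$. We use the local Edgeworth expansion [16, Section XVI.2]. For a bounded density with all moments, it says that the standardized sum of $j$ terms has density

$$\varphi(z)\big(1+\mathrm{const}\cdot(z^3-3z)j^{-1/2}\big)+O(j^{-1})$$

uniformly in $z$, where $\varphi$ is the normal density. Consequently $\sup f_j\le Cj^{-1/2}$, and

$$f_M(\Delta+u)=\big(2\pi L''(\alpha)M\big)^{-1/2}\big(1+O((1+u^2)/M)\big).\tag{7}$$

Density (4) is proportional to $\prod_i p_\alpha(t_i)\,e^{-\alpha u}\mathbf 1\{u>0\}$, where $u=\sum_i t_i-\Delta$. So the density of $t_1,\dots,t_j$, divided by $\prod_{i\le j}p_\alpha(t_i)$, is

$$\frac{\int_0^\infty e^{-\alpha u}f_{M-j}(\Delta+u-t_1-\dots-t_j)\,du}{\int_0^\infty e^{-\alpha u}f_M(\Delta+u)\,du}.\tag{8}$$

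This ratio is bounded, which proves (a).

The variable $u$ has density proportional to $e^{-\alpha u}f_M(\Delta+u)$ on $(0,\infty)$. By (7), $\mathbb Eu=1/\alpha+O(1/M)$. Since $Mv=\Delta+\mathbb Eu$, we obtain (b).

For (c), apply (a) and the maximal Bernstein inequality to each half of the window, and use $v-\delta=O(1/M)$. ∎

For fixed $j$, the ratio (8) tends to $1$ pointwise. By Scheffé's lemma, Theorem 1 is proven.

### 5.2. The planar system

Consider the sites $(j,l)$ with $j\ge-B$ and $l\ge0$. The boundary consists of row $0$ and column $-B$. At interior sites let

$$T(j,l)=\Phi\big(T(j-1,l),\,T(j,l-1);\,\xi_{j,l}\big),\tag{9}$$

with independent noise. We take $B$ so large that all strips and reference columns used below lie to the right of column $-B$. No estimate depends on $B$.

For $a,b\in(0,h_\infty)$, the *boundary condition $(a,b)$* has $T(0,0)=0$ and independent increments:

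- horizontal increments to the right of column $0$ have density $p_a$;
- horizontal increments to the left of column $0$ have density $p_b$;
- upward increments in column $-B$ are exponential with rate $b$.

**Stationarity.** Let $x$ and $u$ be the increments along the bottom and left sides of a lattice square, and put $y=x-u$. The increments along the top and right sides are $x_\xi(y)$ and $x_\xi(y)-y$.

Suppose that $x$ has density $p_a$ and that $u$ is an independent exponential variable of rate $a$. Their joint density is proportional to $e^{ay}p(x)\mathbf 1\{x>y\}$. So the update resamples $(x,u)$ from its conditional law given $y$, and preserves its law. Update one square at a time. It follows that, under $(a,a)$, the increments along any down-right lattice path are independent and have these same laws.

**An exponential identity.** Fix an endpoint $(J,k)$ with $J\ge0$. Let $F(a,b)$ be the value there, and put $\Psi(a)=JL(a)+k\log a$. Then

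$$\mathbb E\,e^{(b-a)F(a,b)}=e^{\Psi(b)-\Psi(a)} .\tag{10}$$

The argument is that of [13]. Write $F$ as $T(J,0)$ plus the $k$ vertical increments in column $J$. The weight $e^{(b-a)T(J,0)}$ changes the law of $J$ boundary increments from $p_a$ to $p_b$, and contributes the factor $e^{J(L(b)-L(a))}$. After this change, the vertical increments are independent exponentials of rate $b$. Each contributes the factor $b/a$.

**Ordering.** We couple all boundary conditions by using common quantiles and common noise. Raising $a$ or $b$ can only raise the horizontal boundary increments and lower the vertical ones. Since $x_\xi(y)$ is nondecreasing and $x_\xi(y)-y$ is nonincreasing, the same is true of all increments. Hence every $y_z$ can only increase.

Attach an independent uniform variable to each site. Let a path step down when this variable is below $\rho_{\xi_z}(y_z)$, and left otherwise. Paths of one solution then never cross. By Lemma 1(a), a path can only move to the right when $a$ or $b$ is raised. From now on, $\mathbb P$ includes these uniform variables.

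**Nonlinearity.** For the endpoint $(J_k,k)$,

$$\Psi'(\alpha)=J_k\delta+k/\alpha,\qquad\Psi''(\alpha)=O(1),\qquad\Psi'''(\alpha)=\gamma k+O(1),\tag{11}$$

where $\gamma=\chi L'''(\alpha)+2/\alpha^3$. Each fixed derivative of $\Psi$ is $O(k)$ near $\alpha$.

We claim that $\gamma>0$. Take $x,u,y$ as above with $a=\alpha$, and put

$$\zeta=\frac{x-\delta}{L''(\alpha)}+\alpha^2\Big(u-\frac1\alpha\Big).$$

Direct calculation gives $\mathbb E\zeta=\mathbb E\zeta y=0$ and $\mathbb E\zeta y^2=\alpha^2\gamma$.

The function $\psi(y)=\mathbb E(\zeta\mid y)$ is a positive multiple of $\mathbb E\,x_\xi(y)$ plus an affine function. It is convex by Lemma 1(a). It is not affine, because $\mathbb E\,x_\xi(y)$ is constant for $y\le r$ and is unbounded. The density of $y$ is positive on all of $\mathbb R$.

Since $\psi$ is orthogonal to affine functions, the interval $\{\psi<0\}$ must be nonempty and bounded. Call it $(y_1,y_2)$. Then

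$$\alpha^2\gamma=\mathbb E\,\psi(y)(y-y_1)(y-y_2)>0 .$$

### 5.3. Fluctuations in the planar system

Fix a sufficiently small constant $\mu_0>0$, with $\mu_0\tau\le1$. Define the strip

$$A(w)=\{(j,l):\ 0\le l\le k,\ |j-\chi l|\le w\}.$$

**Lemma 3.** *Let $|a-\alpha|,|b-\alpha|\le\mu\le\mu_0$. Under $(a,b)$, the path from $(J_k,k)$ leaves $A(w)$ with probability at most*

$$C\exp\big(-cwk^{-2/3}+C\mu k^{1/3}\big).$$

**Proof.** First consider the stationary condition $(a,a)$ and a general endpoint $(J,k)$. Put $\nu=\mu_0k^{-1/3}$ and $\chi_a=1/(a^2L''(a))$.

Let $\pi$ be the $\mathsf P$-probability, under $(a+\nu,a)$, that the path ends in a column $j\ge0$. By the ordering, $\pi$ bounds the same probability under $(a,a)$. By (5),

$$F(a+\nu,a+2\nu)\ge F(a+\nu,a)+\tau\log\pi .$$

The Cauchy–Schwarz inequality and (10) now give

$$\mathbb E\pi\le\mathbb E\pi^{\nu\tau/2}\le\exp\Big(\tfrac12\big[\Psi(a+2\nu)-2\Psi(a+\nu)+\Psi(a)\big]\Big).$$

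In the same way, compare $(a,a-\nu)$ with $(a-2\nu,a-\nu)$. This bounds the probability of ending in a column $j\le0$ by

$$\exp\Big(-\tfrac12\big[\Psi(a)-2\Psi(a-\nu)+\Psi(a-2\nu)\big]\Big).$$

Use the first bound with $J=\lfloor\chi_ak-w\rfloor$ and the second with $J=\lceil\chi_ak+w\rceil$. If the first value is negative, that event is impossible. On $[a-2\nu,a+2\nu]$ we have, respectively,

$$\Psi''=\mp L''(a)w+O\big(1+\nu(k+w)\big).$$

By stationarity, we conclude the following for a path from any site. Its leftward displacement over $k$ rows differs from $\chi_ak$ by more than $w$ with probability at most $Ce^{-cwk^{-2/3}}$.

Next we control all rows at once. We may assume that $wk^{-2/3}$ is large. Halve $[0,k]$ repeatedly, as evenly as possible, down to intervals of length one. Generation $i$ has at most $2^i$ intervals, each of length at most $2k2^{-i}$. Put $w_i=\lfloor w2^{-i/3}/20\rfloor$.

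Take the strip of half-width $w$ around the line through the endpoint in direction $(\chi_a,1)$. On the top row of each interval of generation $i$, mark $O(2^{i/3})$ sites, spaced $w_i$ apart and spanning this strip. The probability that the path from some mark deviates by more than $w_i$ over its interval is at most

$$\sum_iC2^{4i/3}\exp\big(-c2^{i/3}wk^{-2/3}\big)\le Ce^{-cwk^{-2/3}} .$$

Otherwise, since paths do not cross, any path starting in the strip deviates by at most $2w_i$ over an interval of generation $i$. Every row is reached from the top using at most one interval of each generation, and $\sum_i2w_i\le w/2$. Within a row, the path stays between its entry column and its entry column in the next row. So the whole path stays in the strip.

Finally, the path under $(a,b)$ lies between the stationary paths with parameters $\alpha\pm\mu$, and $|\chi_{\alpha\pm\mu}-\chi|\le C\mu$. ∎

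For the rest of this section the endpoint is $(J_k,k)$. Write $F=F(\alpha,\alpha)$, and let $F^{A(w)}$ be the corresponding restricted value. A bar denotes subtraction of $\Psi'(\alpha)$.

**Lemma 4.** *For $k\ge1$, $0<\mu\le\mu_0$ and $s,w\ge1$,*

$$\mathbb E\,e^{\mu\bar F}\le Ce^{Ck\mu^3},\tag{12}$$

$$\mathbb P\big(\bar F^{A(w)}\le-sk^{1/3}\big)\le Ce^{-cs}+Ce^{-cwk^{-2/3}} .\tag{13}$$

**Proof.** One of the two sets of columns $\{j\ge0\}$ and $\{j\le0\}$ contains the end of the path with $\mathsf P$-probability at least $1/2$. By (5),

$$F\le\max\{F(\alpha,\alpha+\mu),\,F(\alpha-\mu,\alpha)\}+\tau\log2 .$$

Now (10) and (11) give (12).

For (13), take $\mu=\mu_0k^{-1/3}$ and $j_0=\lceil sk^{2/3}\rceil$. Let $f$ be the value of $T(j_0,0)$ under $(\alpha+\mu,\alpha)$ minus its value under $(\alpha,\alpha)$. Each of the following statements fails with probability at most $Ce^{-cs}$:

- $\bar F(\alpha+\mu,\alpha)\ge-sk^{1/3}$, by (10) and (11);
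- under $(\alpha+\mu,\alpha)$, the path ends in a column $j\le j_0$ with $\mathsf P$-probability at least $1/2$, by Lemma 3;
- $f\le Csk^{1/3}$, by Bernstein's inequality for each of the two sums, whose means differ by $O(\mu j_0)$.

The two boundary conditions differ by at most $f$ in the columns $j\le j_0$. When all three statements hold, (5) therefore gives $\bar F\ge-Csk^{1/3}$. By (6) and Lemma 3, $F^{A(w)}\ge F-\tau\log2$ except with probability $Ce^{-cwk^{-2/3}}$. Rescaling $s$ gives (13). ∎

The next lemma shows that the interior noise alone can produce an excess of order $k^{1/3}$. Let $G_j$ be the endpoint value of the solution restricted to $A(w)$ whose row $0$ equals $0$ in column $j$ and $-\infty$ elsewhere. It depends only on the noise in the strip.

**Lemma 5.** *There are $s_0,k_0,c_0>0$ with the following property. For $k\ge k_0$ and $w=s_0k^{2/3}$, with probability at least $c_0$ there is a $j$ with $|j|\le w$ and*

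$$\delta j+G_j\ge\Psi'(\alpha)+k^{1/3}.\tag{14}$$

**Proof.** Call this event $\mathcal E$. Fix a large $K$, put $\mu=Kk^{-1/3}$, and let $k\to\infty$. Let $X=\bar F(\alpha-\mu,\alpha+\mu)$. Its boundary values lie below those of $(\alpha,\alpha)$, so $X\le\bar F$. By (10)–(12),

$$\mathbb Ee^{2\mu X}\to e^{\gamma K^3/3},\qquad\mathbb Ee^{4\mu X}\le e^{C_1K^3},$$

with $C_1$ independent of $K$. Define $z$ by $2\mu z=C_1K^3$. The event $\{X>z\}$ contributes at most $1$ to the first expectation. So for large $k$,

$$\mathbb Ee^{2\mu\min(X,z)}\ge e^{\gamma K^3/3}-2 .\tag{15}$$

Let $W=\sup_j(T(j,0)-\delta j)$ under this boundary condition. Taylor expansion of $L$ shows that, for a suitable $\theta=2\mu-C\mu^2$, the process $e^{\theta(T(j,0)-\delta j)}$ is a supermartingale in each direction from $j=0$. Hence $\mathbb P(W>s)\le2e^{-\theta s}$. Since $\mu^2z\to0$, integration gives

$$\mathbb Ee^{2\mu\min(W,z)}\le1+3C_1K^3$$

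for large $k$.

Let $\mathcal B$ be the event that the path stays in $A(w)$ with $\mathsf P$-probability less than $1/2$. Outside $\mathcal B$, there is a $j$ such that the path stays in the strip and ends at $(j,0)$ with $\mathsf P$-probability at least $1/(4w+2)$. By (5),

$$X\le T(j,0)+G_j-\Psi'(\alpha)+\tau\log(4w+2).$$

So $X\le W+2k^{1/3}$ outside $\mathcal B\cup\mathcal E$, for large $k$. Together with (15), this yields

$$e^{\gamma K^3/3}-2\le e^{4K}(1+3C_1K^3)+e^{C_1K^3}\big(\mathbb P(\mathcal B)+\mathbb P(\mathcal E)\big).$$

Since $\gamma>0$, we can choose $K$ so that the left side exceeds the first term on the right by at least $2$. By Lemma 3, we can then choose $s_0$ so that $\mathbb P(\mathcal B)\le e^{-C_1K^3}$. It follows that $\mathbb P(\mathcal E)\ge e^{-C_1K^3}$. ∎

### 5.4. Jitter at the resonant lags

If $T_n$ solves (3), then

$$\hat T(j,l)=T_{j+lM}-T_0-l\Delta$$

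solves (9) with noise $\xi_{j+lM}$.

Distinct sites of $A(M/4)$ have distinct indices $j+lM$. The indices in row $0$ are at most $M/4$, and those in higher rows are at least $3M/4$. So the noise variables in the strip are independent of each other and of row $0$. By Lemma 2(a), in the stationary stream the data in the strip have density at most $C$ with respect to the planar data under $(\alpha,\alpha)$.

**Upper bound in Theorem 3.** Let

$$D_k=T_{n_k}-T_0-(k\Delta+J_k\delta+k/\alpha).$$

A solution dominates its restriction, so (13) gives

$$\mathbb P(D_k\le-sk^{1/3})\le Ce^{-cs}+Ce^{-cMk^{-2/3}} .\tag{16}$$

The last term does not decay in $s$, and we remove it by subdividing. Let $k\le M^{3/2}$, let $s$ be large, and put $m=\lceil s^{3/4}\rceil$.

If $m>k$, the event in (16) is empty, because $T_{n_k}-T_0\ge k\Delta$ implies $D_k\ge-Ck$.

If $m\le k$, split $k$ into $m$ nearly equal parts $k_i$. Then $0\le n_k-\sum_i n_{k_i}<m$. So $D_k+m\delta$ is at least a sum of $m$ variables distributed as $D_{k_i}$. Apply (16) to each of them, with $s$ replaced by $csm^{-2/3}$. Since $Mk_i^{-2/3}\ge cm^{2/3}$, a union bound gives

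$$\mathbb P(D_k\le-sk^{1/3})\le Cs^{3/4}e^{-c\sqrt s}.$$

Thus the negative part of $D_k$ has mean at most $Ck^{1/3}$. By Lemma 2(b), $|\mathbb ED_k|\le Ck/M\le Ck^{1/3}$. Therefore $\mathbb E|D_k-\mathbb ED_k|\le Ck^{1/3}$, as claimed.

**Lower bound in Theorem 3.** Let $k_0\le k\le\varepsilon M^{3/2}$, with $\varepsilon$ so small that $s_0k^{2/3}\le M/4$. Place the endpoint of the strip at an index $e$. On the event of Lemma 5, take the least suitable $j$ and put $e'=e-n_k+j$.

Every solution of (3) satisfies $T_e\ge T_{e'}+k\Delta+G_j$. By Lemma 2(b),

$$(e-e')v=(J_k-j)\delta+k\Delta+k/\alpha+O(1+k/M).$$

Increase $k_0$ and decrease $\varepsilon$ if necessary. Then (14) gives

$$Y_e\ge Y_{e'}+\tfrac12k^{1/3}\quad\text{on an event of probability at least }c_0 .\tag{17}$$

This event and the index $e'$ depend only on the $\xi_i$ with $e-n_k+M/2<i\le e$. All these indices exceed $e'$.

Now take $e=n_k$, so that $e'=j$. Given the event and the value of $j$, the variable $Y_j-Y_0$ has mean zero. Its variance is at most $Ck^{2/3}$ by Lemma 2(a). By Cantelli's inequality, it exceeds $-k^{1/3}/4$ with probability at least $c$. Hence $\mathbb P(Y_{n_k}-Y_0\ge k^{1/3}/4)\ge c$, and Theorem 3 is proven.

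**First half of Theorem 2.** Let $n/M^{5/2}\to0$. Put $k=\lceil n/M\rceil+1$ and $j=\lfloor M/2\rfloor$. The variable $U=T_0-T_{-j}$ is a function of the past ISIs. The variable $U'=T_{n_k}-T_{n_k-j}$ is a function of the ISIs beyond lag $n$. By Theorem 3 and stationarity,

$$\mathbb E|U-U'|\le Ck^{1/3}=o(\sqrt M).$$

By Lemma 2(a), the density of $U$ is at most $C/\sqrt M$. Choose $d$ with $k^{1/3}\ll d\ll\sqrt M$. The probability of $\{|U-U'|\le d\}$ tends to $1$ under the joint law and to $0$ under the product law. So $\beta_M(n)\to1$.

### 5.5. Two spike trains with common noise

Put $N=\lceil M^{5/2}\rceil$ and $d_M=2\tau\log(4N)$. Call two solutions *close* on a window if the maximum and minimum of their difference there are at most $d_M$ apart. Under common noise, close solutions remain close.

We use the van den Berg–Kesten inequality [17], in the form valid for finitely many independent real variables [18]. It states that the probability that two events are forced by disjoint sets of these variables is at most the product of their probabilities.

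**Lemma 6.** *For every $K$ there is $\omega_K>0$ such that the following holds for all large $M$. Let two solutions of (3) start from deterministic windows of roughness at most $K\sqrt M$ and have common noise. Then they are close after $N$ steps with probability at least $\omega_K$.*

**Proof.** Let $Z_n$ be the value of $Y_n$ for the solution with the same noise that starts from $Y=0$ on $(-M,0]$. Let $Z^+$ and $Z^-$ be its maximum and minimum on $(N-M,N]$. Put

$$q_M(s)=\mathbb P(Z^+\ge s\sqrt M).$$

We establish three properties of $q_M$.

*(i) An upper bound.* Compare $Z$ with a stationary solution. This gives $Z^+-Z^-\le R_0+R_N$ and $|Z_N-(Y_N-Y_0)|\le R_0$. Some resonant lag $n_k$ with $k\le M^{3/2}$ lies within $2M$ of $N$. By Theorem 3 and Lemma 2(c), $\mathbb E|Z^+|\le C\sqrt M$. So $q_M(s)\le C/s$.

*(ii) A lower bound.* Fix an integer $m\ge2/\varepsilon$. Let $k$ be the largest integer with $m(n_k+M)\le N$, so that $k\sim M^{3/2}/m$.

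Apply (17) at $e=N$, then at the resulting index $e'$, and so on, $m$ times. Each application uses fresh noise, so all succeed with probability at least $c_0^m$. The last index lies in $[0,CmM]$. From there we return to the initial window using

$$Z_i\ge Z_{i-M}+\Delta-Mv\ge Z_{i-M}-C.$$

On this event $Z_N\ge mk^{1/3}/2-Cm$. For large $M$ we therefore have

$$q_M(m^{2/3}/3)\ge c_0^m .\tag{18}$$

*(iii) A quadratic inequality.* Shift the given solutions $T,T'$ so that $Z\le Y,Y'\le Z+K\sqrt M$ on the initial window, and hence everywhere. Let $\omega$ be the probability that they are close after $N$ steps. Put $\phi=T-T'$. Let $i$ and $i'$ be sites where $\phi$ attains its maximum and minimum on the last window.

Let $A$ be the set of sites that the path of $T$ from $i$ visits with $\mathsf P$-probability at least $1/(4N)$. Define $A'$ in the same way for the path of $T'$ from $i'$. If $z\in A\cap A'$, then (5), with the paths stopped at $z$, gives

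$$\phi(i)\le\phi(z)+\tau\log(4N),\qquad\phi(i')\ge\phi(z)-\tau\log(4N).$$

In that case the solutions are close.

So if they are not close, $A$ and $A'$ are disjoint. There are at most $2N$ sites, so each path stays in its own set with $\mathsf P$-probability at least $1/2$. Suppose also that $Z^-\ge(s+K+1)\sqrt M$. By (6), the noise in $A$ alone forces

$$Y_i\ge(s+K+1)\sqrt M-\tau\log2 ,$$

and hence forces $Z^+\ge s\sqrt M$. The same is true of the noise in $A'$. The van den Berg–Kesten inequality gives

$$\mathbb P\big(Z^-\ge(s+K+1)\sqrt M\big)\le\omega+q_M(s)^2 .$$

By Lemma 2(c), for fixed $\sigma>0$ and large $M$,

$$q_M(s+K+1+\sigma)\le\omega+q_M(s)^2+Ce^{-c\sigma^2}.\tag{19}$$

Suppose now that the lemma is false. Then $\omega\to0$ along some sequence of values of $M$ and pairs of initial windows. Let $q=\limsup q_M$ along this sequence.

By (i), $q(s)\le e^{-1}/2$ for some $s$. If $q(s)\le e^{-2^j}/2$, then (19), with $\sigma=C'2^{j/2}$ and $C'$ a large constant, gives

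$$q(s+K+1+\sigma)\le e^{-2^{j+1}}/2 .$$

By induction there is a constant $C_K$ with $q(C_K2^{j/2})\le e^{-2^j}$ for all $j$. But (18) implies $q(s)\ge\exp(-Cs^{3/2})$ for large $s$. These two bounds contradict each other for large $j$. ∎

### 5.6. Loss of memory

**Lemma 7.** *Uniformly over pairs of close initial windows, the total variation distance between the resulting laws of $(t_i)_{i>N}$ tends to zero as $M\to\infty$.*

**Proof.** After a shift, which does not change the ISIs, $|T'-T|\le d_M$ on the initial window. We steer $T'$ towards $T$ by a small change of its noise.

Fix a smooth function $\eta$ with values in $[0,1]$ and compact support in $(0,\infty)$, such that $\mathbb P(\eta(\xi)\ne1)\le1/64$. Put $\kappa=M^{6/5}$ and $\ell=\lceil M^{13/10}\rceil$. For $n\le(\ell+1)M$, drive $T$ by $\xi_n$ and $T'$ by

$$\xi_n'=\xi_n-\eta(\xi_n)\Gamma_n(\xi_n)/\kappa,$$

where

$$\Gamma_n(\xi)=\Phi(T'_{n-1},T'_{n-M}+\Delta;\xi)-\Phi(T_{n-1},T_{n-M}+\Delta;\xi).$$

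We have $\partial_\xi\Phi=1/h(x_\xi)$. For $\xi$ near the support of $\eta$, the value $x_\xi$ exceeds $r$ by a fixed positive amount. On that range, the convex nonincreasing function $1/h$ is bounded and Lipschitz.

As long as $|T'-T|\le d_M$, it follows that $|\Gamma_n|+|\partial_\xi\Gamma_n|\le Cd_M$ there, and that

$$T'_n-T_n=\Gamma_n(\xi_n)\big(1-\theta_n\eta(\xi_n)/\kappa\big),\qquad1/\lambda\le\theta_n\le C .$$

Thus, with $\phi=T'-T$,

$$|\phi_n|\le\Big(1-\frac{\eta(\xi_n)}{\lambda\kappa}\Big)\max\big(|\phi_{n-1}|,|\phi_{n-M}|\big).\tag{20}$$

In particular, the bound $d_M$ is preserved.

Given the past, $\xi_n\mapsto\xi'_n$ is an increasing bijection of $(0,\infty)$. It differs from the identity by $O(d_M/\kappa)$ in value and in derivative. So the conditional density of $\xi'_n$ is $e^{-\xi}(1+O(d_M/\kappa))$. Its relative entropy with respect to the exponential law is $O(d_M^2/\kappa^2)$. The total relative entropy is

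$$O(\ell Md_M^2/\kappa^2)=O(M^{-1/10}\log^2M).$$

By Pinsker's inequality, steering changes the law of $T'$ by $o(1)$ in total variation.

There are at most $M2^\ell$ sequences of $\ell$ sites that start in the last steered window and move by steps $-1$ or $-M$. The probability that some such sequence has $\eta(\xi_n)\ne1$ at half of its sites or more is at most

$$M2^\ell\cdot2^\ell\,64^{-\ell/2}=M2^{-\ell}.$$

Outside this event, iteration of (20) gives $|\phi|\le d_Me^{-\ell/(2\lambda\kappa)}\le M^{-2}$ on that window.

Now stop steering. Since $h$ is monotone and at most $\lambda$, the two intensities of the next spike differ by at most $2\lambda M^{-2}$ in $L^1$. So the next spikes can be coupled to coincide, except with this probability. Repeat this $M$ times. With probability $1-o(1)$ the solutions then agree on a whole window, and common noise keeps them equal afterwards. The number of steps used is $(\ell+2)M<N$. ∎

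**Second half of Theorem 2.** By convexity of total variation, $\beta_M(n)$ is at most the expected distance between the laws of $(t_i)_{i>n}$ given two independent stationary pasts. Drive these two pasts by common noise for $b$ blocks of $N$ steps, with $b$ fixed.

Call a block *good* if both solutions enter it with roughness at most $K\sqrt M$. Each solution is stationary. By Lemma 2(c) and Markov's inequality, fewer than half of the blocks are good with probability at most $Ce^{-cK^2}$.

By Lemma 6, each good block ends with the solutions close with conditional probability at least $\omega_K$. So they fail to be close at step $bN$ with probability at most $Ce^{-cK^2}+(1-\omega_K)^{b/2}$.

If $n/M^{5/2}\to\infty$, then eventually $n\ge(b+1)N$, and Lemma 7 gives

$$\limsup_{M\to\infty}\beta_M(n)\le Ce^{-cK^2}+(1-\omega_K)^{b/2}.$$

Let $b\to\infty$ and then $K\to\infty$. Theorem 2 is proven.

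## 6. Particular cases

In this section we check condition (1) for three models. An absolute refractory period can be added to each.

### 6.1. Relaxing threshold

Let the input impulses have independent random amplitudes with a continuous log-concave survival function $S$. Exponential, Gaussian and uniform amplitudes are examples. Let an impulse trigger the neuron if its amplitude exceeds $\vartheta_0+\vartheta_1e^{-t/\tau}$, where $\vartheta_1\ge0$ and $S(\vartheta_0)>0$. Then

$$g(\zeta)=\frac1{\lambda S(\vartheta_0+\vartheta_1\zeta)} .$$

Where finite, this function is nondecreasing and log-convex, hence convex. So (1) holds.

### 6.2. Leaky neuron with escape noise

In this model [19], under constant drive, the voltage after a spike is $V(t)=V_\infty-(V_\infty-V_0)e^{-t/\tau}$ with $V_0<V_\infty$, and $h(t)=f(V(t))$. Condition (1) holds for every continuous, nondecreasing, log-concave escape function with $f(V_\infty)>0$. This includes exponential, logistic, probit and rectified power functions. One may take $\lambda=f(V_\infty)$.

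### 6.3. Neuron without refractoriness

If $h=\lambda$ on $(0,\infty)$, the spikes are the accepted calls of Erlang's loss system with $M$ servers and constant holding time. Recursion (3) becomes

$$T_n=\max(T_{n-1},\,T_{n-M}+\Delta)+\xi_n/\lambda .$$

This is exponential last-passage percolation on a cylinder, the solvable setting underlying [9]. Here $\alpha=\lambda-1/\delta$ and $\chi=(\lambda\delta-1)^{-2}$, and the path of Section 4 is the optimal path. For general $h$ we have no such path formula, and Lemma 1 takes its place.

## 7. Conclusions and discussion

For every neuron satisfying (1), a saturated line produces the same exponents. Past and future become independent after order $M^{5/2}$ ISIs, and the jitter at the resonant lags grows as $k^{1/3}$ below this scale. The recovery function affects the constants and the positions of these lags.

The Markov order is therefore a poor measure of how long this neuron remembers. The order is $M-1$, and the memory is longer by a factor of order $M^{3/2}$. Moreover, for large $M$ the law of any fixed number of successive ISIs is close to that of a renewal stream. The memory becomes visible when sums of about $M/2$ ISIs are compared at the lags $n_k\approx k(M+\chi)$.

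The results have three restrictions:

- They concern the stationary stream. We have not bounded the mixing time from the worst initial state.
- They require saturation, $\delta>\bar t$.
- They rely on the blocking action of the line, which gives the density (4).

Whether a binding neuron with an excitatory line of large capacity has the same exponents remains open.

## References

[1] Ratnam R and Nelson M E 2000 Nonrenewal statistics of electrosensory afferent spike trains: implications for the detection of weak sensory signals. *J. Neurosci.* **20** 6672.

[2] Kravchuk K G and Vidybida A K 2010 Delayed feedback causes non-Markovian behavior of neuronal firing statistics. arXiv:1012.6019.

[3] Vidybida A K 2015 Activity of any neuron with delayed feedback stimulated with Poisson stream is non-Markov. arXiv:1503.03312.

[4] Giacomelli G and Politi A 1996 Relationship between delayed and spatially extended dynamical systems. *Phys. Rev. Lett.* **76** 2686.

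[5] Kardar M, Parisi G and Zhang Y-C 1986 Dynamic scaling of growing interfaces. *Phys. Rev. Lett.* **56** 889.

[6] Dahmen S R and Hinrichsen H 2007 Stochastic differential equations with time-delayed feedback and multiplicative noise. arXiv:cond-mat/0703301.

[7] Pazó D and López J M 2010 Characteristic Lyapunov vectors in chaotic time-delayed systems. *Phys. Rev. E* **82** 056201.

[8] Gwa L-H and Spohn H 1992 Six-vertex model, roughened surfaces, and an asymmetric spin Hamiltonian. *Phys. Rev. Lett.* **68** 725.

[9] Schmid D and Sly A 2022 Mixing times for the TASEP on the circle. arXiv:2203.11896.

[10] Balázs M, Komjáthy J and Seppäläinen T 2012 Microscopic concavity and fluctuation bounds in a class of deposition processes. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 151.

[11] Landon B, Noack C and Sosoe P 2023 KPZ-type fluctuation exponents for interacting diffusions in equilibrium. *Ann. Probab.* **51** 1139.

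[12] Balázs M, Cator E and Seppäläinen T 2006 Cube root fluctuations for the corner growth model associated to the exclusion process. *Electron. J. Probab.* **11** 1094.

[13] Emrah E, Janjigian C and Seppäläinen T 2020 Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285.

[14] Dey P, Joseph M and Peled R 2018 Longest increasing path within the critical strip. arXiv:1808.08407.

[15] Schmid D 2021 Mixing times for the TASEP in the maximal current phase. arXiv:2104.12745.

[16] Feller W 1971 *An Introduction to Probability Theory and Its Applications* vol 2, 2nd edn (New York: Wiley).

[17] van den Berg J and Kesten H 1985 Inequalities with applications to percolation and reliability. *J. Appl. Probab.* **22** 556.

[18] Arratia R, Garibaldi S and Hales A W 2018 The van den Berg–Kesten–Reimer operator and inequality for infinite spaces. *Bernoulli* **24** 433.

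[19] Gerstner W and Kistler W M 2002 *Spiking Neuron Models* (Cambridge: Cambridge University Press).
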